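# Centred Small Balls Square the Correlation: Sharp Joint Probability Bounds for Gaussian Spatio-Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel methods for dependent curves rest on a bound for the probability that two curves fall in the same small ball. We determine the largest value of this probability for Gaussian data and centred balls. Over all dimensions, all Gaussian pairs with correlation at most $\rho\in(0,1)$, and all symmetric convex sets of probability $a$, the supremum is asymptotically equal, as $a\to0$, to the value for two parallel half-spaces with correlation $\rho^2$. For any number of Gaussian vectors, we find all exponents for which Hölder's inequality holds on even log-concave functions. This gives a converse of the Gaussian correlation inequality involving only squared correlations. We apply these results to Gaussian functional random fields whose correlations are bounded away from one and are $o(1/\sqrt{\ln t})$ at distance $t$. With conditionally independent responses and standard smoothness assumptions, the kernel estimator of the expectile shortfall at a Cameron–Martin point attains, in probability, the rate of independent data. The order $1/\sqrt{\ln t}$ is optimal.

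**Keywords:** functional data; small-ball probability; Gaussian random field; noise stability; Brascamp–Lieb inequality; kernel method; expected shortfall

**MSC:** 60G15; 60E15; 60G60; 62G08; 62R10

## 1. Introduction

A kernel estimator built on curves uses only the observations lying in a small ball. For independent data, its accuracy is governed by the probability $\phi$ of that ball. For dependent data, one also needs the probability that two curves lie in it together. Alamari et al. [1], in their study of the spatial expectile shortfall, assume that this joint probability is $O(\phi^{1+\eta})$ for some $\eta>0$. They identify this as the hypothesis that preserves the rate of independent data, and similar hypotheses are standard [2,3]. The single probability $\phi$ is well understood for Gaussian curves [4]. We ask how large the joint probability can be, and how much spatial correlation a kernel estimator can therefore tolerate.

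The classical answers ignore the shape of the ball. For correlation $\rho$, Nelson's inequality [5] gives the bound $\phi^{2/(1+\rho)}$, and Borell [6] proved that half-spaces are extremal. For many sites, the decoupling inequalities of [7,8] involve the sum of the correlations or the norm of the correlation matrix. In the other direction, Royen [9] proved that symmetric convex events are positively correlated.

Finding the extremal sets under a symmetry constraint is known as the symmetric Gaussian problem [10,11]. Heilman [12] solved it on the line for small correlation. He also showed that, in higher dimensions, a ball or its complement is not always optimal. Barchiesi and Julin [13] treated the perimeter version for probabilities close to one. Kernel estimation leads to another regime: the set is convex, its probability is small, and the dimension is unbounded.

Several results point to squared correlations in this regime. They appear in scalar small deviation bounds [4], and second-order Hermite coefficients govern the correlation lower bound of [14]. The closest result is due to Fathi, Indrei and Ledoux [15], who halve the logarithmic Sobolev constant for centred laws with Poincaré constant one. Combined with Gross's argument, it gives the even two-function case of our Theorem 2, and hence the exponent $2/(1+\rho^2)$. We do not claim that special case as new. Gaussian saturation principles for centred log-concave functions were developed in [16,17] and used to extend Royen's lower bound.

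This paper has two main results, both new to our knowledge. Theorem 1 solves the symmetric problem asymptotically for small convex sets, including the logarithmic factor and the constant, with a polynomially small relative error. Theorem 2 characterizes the admissible exponents for any number of Gaussian vectors and also covers non-symmetric functions. The first proof combines Ehrhard's inequality with a variance bound, an idea of Paouris and Valettas [18], and then uses parabolic symmetrization [19]. The second uses entropy duality [20], the Föllmer drift [21], and the martingale entropy bound of [22,23].

Section 2 describes the model, and Section 3 states the main results. Section 4 shows that the statistical conditions are optimal. Section 5 treats the expectile shortfall, and Section 6 concludes. All proofs are in Appendix A.

## 2. Model and Estimator

Let $(A_{\mathbf i},B_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, take values in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Banach space. Each pair has the law of $(A,B)$. We observe the field on a finite set $\mathcal I_n$ of $n$ sites. The semi-metric is $d(x,y)=\|x-y\|$ for a continuous seminorm $\|\cdot\|$. Put
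$$\mathbb B(z,r)=\{x:d(x,z)\le r\},\qquad \phi(z,r)=\mathbb P(A\in\mathbb B(z,r)),\qquad S_n=\sum_{\mathbf i\in\mathcal I_n}\mathbb 1_{\mathbb B(z,r)}(A_{\mathbf i}).$$
For a centred Gaussian field, the correlation between two sites and the Cameron–Martin norm are
$$\rho_{\mathbf{ij}}=\sup\mathbb E[\ell(A_{\mathbf i})\ell'(A_{\mathbf j})],\qquad |z|_H=\sup\ell(z).$$
The suprema run over continuous linear forms with $\mathbb E\ell(A)^2\le1$ and $\mathbb E\ell'(A)^2\le1$.

For $\tau\in(0,1)$, the conditional expectile $e(z)$ is the root in $t$ of
$$\mathbb E[\tau(B-t)_+-(1-\tau)(t-B)_+\mid A=z]=0.$$
The expectile shortfall is $REA_\tau(z)=\mathbb E[B\mid B>e(z),A=z]$. Given a kernel $F$, let $w_{\mathbf i}$ be proportional to $F(d(z,A_{\mathbf i})/r)$, with sum one. Let $\widehat e$ be the $\tau$-expectile of $\sum w_{\mathbf i}\delta_{B_{\mathbf i}}$, and set
$$\widehat{REA}_\tau(z)=\frac{\sum w_{\mathbf i}B_{\mathbf i}\mathbb 1_{B_{\mathbf i}>\widehat e}}{\sum w_{\mathbf i}\mathbb 1_{B_{\mathbf i}>\widehat e}}.\tag{1}$$
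The numerator is the estimator of [1]. The denominator is needed to estimate a conditional mean rather than a truncated one. When (1) is undefined, we set it to zero.

## 3. Main Results

We write $\gamma$ for the standard Gaussian measure in any dimension and $\Phi$ for the normal distribution function. For standard normal variables $G,G'$ with correlation $s$, let
$$\Gamma_s(a,b)=\mathbb P\big(G\le\Phi^{-1}(a),\ G'\le\Phi^{-1}(b)\big).$$
The *correlation* of two jointly Gaussian standard vectors $X,Y$ is the operator norm of $\mathbb E[XY^{\top}]$. Log-concave functions are taken bounded, upper semicontinuous, and not almost everywhere zero.

**Theorem 1.** *Let $0<\rho<1$, and let $X,Y$ be jointly Gaussian standard vectors, of any dimensions, with correlation at most $\rho$. Let $K=-K$ be closed and convex with $\gamma(K)=a\in(0,1)$, and let $E$ be Borel with $\gamma(E)=b\in(0,1)$.*

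*(i) For every $\beta\in[b,1)$, with $s=\rho^{2(1-\beta)}$,*
$$\mathbb P(X\in K,\ Y\in E)\le \frac{a}{\Gamma_s(a,\beta)}\,\Gamma_s(a,b).\tag{2}$$

*(ii) Let $M_\rho(a)$ be the supremum of the left side over all such $X,Y,K,E$ with $b=a$. There is a constant $C_\rho$ such that, for $a\le1/2$,*
$$\Gamma_{\rho^2}(a,a)\le M_\rho(a)\le\big(1+C_\rho\,a^{\rho^4/5}\big)\,\Gamma_{\rho^2}(a,a).\tag{3}$$
*The lower bound is approached when $K=E$ is a Euclidean ball of growing dimension.*

By the classical expansion of the bivariate normal tail [24], (3) gives, as $a\to0$,
$$M_\rho(a)\sim\frac{(1+\rho^2)^{3/2}}{(1-\rho^2)^{1/2}}\;a^{2/(1+\rho^2)}\,\big(4\pi\ln(1/a)\big)^{-\rho^2/(1+\rho^2)}.$$
Both symmetry and convexity are needed. The sets $\{x_1\ge t\}$ and $\{|x_1|\ge t\}$ each have exponent $2/(1+\rho)$.

**Theorem 2.** *Let $X_1,\dots,X_k$ be jointly Gaussian standard vectors with correlations $\rho_{ij}$, and let $p_1,\dots,p_k\in[1,\infty)$. The following are equivalent.*

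*(a) $\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^{p_i}\big)^{1/p_i}$ for all even log-concave functions $f_i$.*

*(b) $\operatorname{Var}\big(\sum_iq_i(X_i)\big)\le\sum_ip_i\operatorname{Var}q_i(X_i)$ for all nonnegative quadratic forms $q_i$.*

*They hold for $p_i=\sum_{j=1}^k\rho_{ij}^2$. Whenever they hold, all log-concave $f_i$, even or not, satisfy*
$$\mathbb E\prod_if_i(X_i)\le\exp\Big(\sum_{i<j}\frac{\rho_{ij}|b_i||b_j|}{p_ip_j}\Big)\prod_i\big(\mathbb Ef_i(X_i)^{p_i}\big)^{1/p_i},\tag{4}$$
*where $b_i$ is the mean of the probability measure proportional to $f_i^{p_i}\gamma$.*

For arbitrary nonnegative functions, the criterion is (b) with *linear* forms [8]. Thus, for log-concave functions, the first power of the correlation acts only through the means $b_i$.

For random fields, we use the following hypotheses.

- **(H1)** $(A_{\mathbf i})$ is a centred Gaussian field, and $\rho_{\mathbf{ij}}\le\rho$ for some $\rho\in(0,1)$ and all $\mathbf i\ne\mathbf j$.
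- **(H2)** $|z|_H<\infty$.
- **(H3)** $(\ln t)\sup_{|\mathbf i-\mathbf j|\ge t}\rho_{\mathbf{ij}}^2\to0$ as $t\to\infty$.

*Comments on the hypotheses.* No mixing condition and no particular form of $\phi$ are assumed. The points satisfying (H2) are dense in the support of $A$. For Brownian curves, they are the absolutely continuous functions that start at zero and have a square-integrable derivative. In infinite dimension, they do not include typical sample curves. Hypothesis (H3) is Berman's condition for Gaussian extremes [25] with the correlation squared.

**Corollary 1.** *Assume (H1) and (H2). For a finite set $\mathcal I$ of sites, put*
$$n_{\rm eff}(\mathcal I)=\sum_{\mathbf i\in\mathcal I}\Big(1+\sum_{\mathbf j\in\mathcal I\setminus\{\mathbf i\}}\rho_{\mathbf{ij}}^2\Big)^{-1}.$$
*Then, for every $r>0$ and all distinct sites $\mathbf i,\mathbf j$,*
$$\phi(0,r)^{|\mathcal I|}\le\mathbb P\big(A_{\mathbf k}\in\mathbb B(0,r)\text{ for all }\mathbf k\in\mathcal I\big)\le\phi(0,r)^{n_{\rm eff}(\mathcal I)},\tag{5}$$
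$$\mathbb P\big(A_{\mathbf i},A_{\mathbf j}\in\mathbb B(z,r)\big)\le e^{\rho_{\mathbf{ij}}|z|_H^2}\,\phi(z,r)^{2/(1+\rho_{\mathbf{ij}}^2)}.\tag{6}$$
*If $z=0$ and $a=\phi(0,r)<1/2$, the upper bound in (3) also applies to the left side of (6).*

The lower bound in (5) is Royen's. The upper bound matches it up to a constant factor in the exponent when the squared correlations are uniformly summable. Inequality (6) proves the joint small-ball bound assumed in [1], with
$$\eta=\frac{1-\rho^2}{1+\rho^2}.$$

**Theorem 3.** *Assume (H1)–(H3), and let $r=r_n$ satisfy $\phi=\phi(z,r)\to0$.*

*(i) If $n\phi\to\infty$, then $S_n/(n\phi)\to1$ in $L^2$.*

*(ii) If $z=0$ and $n\phi\to\lambda\in(0,\infty)$, then $S_n$ converges in law to a Poisson variable with mean $\lambda$.*

## 4. Extremal Fields

The next result shows that neither the exponent in (6) nor the order in (H3) can be improved, even for a fixed law of continuous curves.

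**Proposition 1.** *Let $R$ be a correlation function on $\mathbb Z^N$. In each case below, there are radii $r_k\to0$ and a stationary centred Gaussian field in $C[0,1]$, with the uniform norm and $\rho_{\mathbf{ij}}=|R(\mathbf i-\mathbf j)|$, having the stated property.*

*(i) If $0<|R(\mathbf j)|<1$ for a given $\mathbf j$, then*
$$\frac{\ln\mathbb P(A_{\mathbf 0},A_{\mathbf j}\in\mathbb B(0,r_k))}{\ln\phi(0,r_k)}\to\frac2{1+R(\mathbf j)^2}.$$

*(ii) If $R$ never vanishes and $R(\mathbf j)^2\ln|\mathbf j|\to\infty$, there are cubes of $n_k$ sites such that $n_k\phi(0,r_k)\to\infty$, while with probability tending to one no curve in the cube lies in $\mathbb B(0,r_k)$.*

For example, take $R(\mathbf j)=(\ln(e+|\mathbf j|))^{-\theta}$. If $\theta>1/2$, Theorem 3 applies to every continuous seminorm. If $0<\theta<1/2$, the kernel estimator may have no data at all, although the expected number of neighbours diverges.

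## 5. Application to the Expectile Shortfall

We add two hypotheses.

- **(H4)** Given the whole field $(A_{\mathbf i})$, the responses are independent, and $B_{\mathbf i}$ has the law of $B$ given $A=A_{\mathbf i}$. For $d(x,z)$ small and $t$ near $e(z)$, we have $\mathbb E[B^2\mid A=x]\le C$, and the conditional means of $B$, $(B-t)_+$ and $\mathbb 1_{B>t}$ at $x$ and at $z$ differ by at most $Cd(x,z)^\alpha$, where $\alpha>0$. The function $t\mapsto\mathbb P(B>t\mid A=z)$ is positive and Lipschitz near $e(z)$.
- **(H5)** $c\mathbb 1_{[0,1]}\le F\le C\mathbb 1_{[0,1]}$ for some $c>0$. Moreover, $r\to0$, $\phi(z,r)\to0$ and $n\phi(z,r)\to\infty$.

**Corollary 2.** *Under (H1)–(H5),*
$$\widehat{REA}_\tau(z)-REA_\tau(z)=O_{\mathbb P}\Big(r^\alpha+\big(n\phi(z,r)\big)^{-1/2}\Big).$$

This is the rate of independent data. In this Gaussian model, logarithmic decay of the correlations replaces polynomial mixing, and $n\phi$ may diverge arbitrarily slowly. The convergence is in probability, which is weaker than the almost complete convergence considered in [1].

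## 6. Conclusions and Prospects

Small symmetric convex sets behave, at worst, like half-spaces with squared correlation. This determines the best local dependence exponent for Gaussian curves at Cameron–Martin points. It also places the threshold for spatial dependence at correlations of order $1/\sqrt{\ln t}$.

Three questions remain open. We do not know whether $M_\rho(a)=\Gamma_{\rho^2}(a,a)$ exactly for $a\le1/2$. For three or more sites, Theorem 2 gives the exponents but no analogue of the precise asymptotics (3). Finally, at a typical sample curve the means in (4) need not be bounded, and the best exponent there is unknown.

## Appendix A

We use the following standard facts.

- **(F1)** [26] Marginals of log-concave functions are log-concave. A probability density proportional to a log-concave function times the $\mathcal N(x,sI)$ density has covariance $\preceq sI$.
- **(F2)** [27] For convex sets $K,L$, the function $\lambda\mapsto\Phi^{-1}(\gamma((1-\lambda)K+\lambda L))$ is concave on $[0,1]$.
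- **(F3)** An even Lipschitz function satisfies $\operatorname{Var}_\gamma f\le\frac12\int|\nabla f|^2d\gamma$, because its Hermite expansion has no term of degree one.
- **(F4)** [21] Let $D$ denote relative entropy. If $W$ is a Brownian motion in some filtration and $u$ is progressively measurable, the law $\mu$ of $W_1+\int_0^1u_t\,dt$ satisfies $D(\mu|\gamma)\le\frac12\mathbb E\int_0^1|u_t|^2dt$. For $\mu\propto f\gamma$ with $\nabla\ln f$ Lipschitz, put $v(t,x)=\nabla_x\ln\mathbb Ef(x+W_{1-t})$. The solution of $dZ_t=v(t,Z_t)dt+dW_t$, $Z_0=0$, has $Z_1\sim\mu$, and its drift attains equality.

We write $J=\Phi'\circ\Phi^{-1}$, and $\sigma$ for surface measure weighted by the Gaussian density.

**Proof of Theorem 1.** (i) Let $Q=\mathbb E[XY^\top]$ and let $Z$ be a standard Gaussian vector. Define
$$f(y)=\mathbb P\big(\rho^{-1}Qy+(I-\rho^{-2}QQ^\top)^{1/2}Z\in K\big).$$
By (F1), $f$ is even and log-concave. Also $0\le f\le1$ and $\int f\,d\gamma=a$.

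Let $P_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\Delta-x\cdot\nabla$, and let $e^{-T}=\rho$. Then $P_Tf(y)$ is the probability of $K$ under $\mathcal N(Qy,I-QQ^\top)$, which is the law of $X$ given $Y=y$. Hence
$$\mathbb P(X\in K,Y\in E)=\int_EP_Tf\,d\gamma,$$
and (2) follows from Lemma A2 below.

(ii) Take $Q=\rho I$ in $\mathbb R^m$. The pair $(|X|^2-m,|Y|^2-m)/\sqrt{2m}$ converges to a standard normal pair with correlation $\rho^2$. This proves the lower bound.

For the upper bound, let $g=\Phi^{-1}(a)\le0$ and $\beta=\Phi(\rho^2g/2)\in[a,1/2]$. Constants below depend only on $\rho$. We have $s\in[\rho^2,\rho]$ and $s-\rho^2\le C\beta$.

Write $G'=sG+\sqrt{1-s^2}\,G''$ with $G''$ independent of $G$. If $G\le g$ and $G'>\rho^2g/2$, then $G''>-\rho^2g/2$. Therefore
$$\Gamma_s(a,\beta)\ge a(1-\beta).$$
Let $\pi_s$ be the density of $(G,G')$. Then $\partial_s\Gamma_s(a,a)=\pi_s(g,g)$. Integrating over the square $[g-(1+|g|)^{-1},g]^2$ gives $\Gamma_s(a,a)\ge c\,\pi_s(g,g)/(1+g^2)$, uniformly for $s\in[\rho^2,\rho]$. Thus $\partial_s\ln\Gamma_s(a,a)\le C(1+g^2)$, and (2) yields
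$$M_\rho(a)\le(1-\beta)^{-1}e^{C\beta(1+g^2)}\,\Gamma_{\rho^2}(a,a).$$
Finally, $\beta\le e^{-\rho^4g^2/8}$ and $a\ge c\,e^{-g^2/2}/(1+|g|)$. Hence $\beta(1+g^2)\le Ca^{\rho^4/5}$, which proves (3). □

**Lemma A1.** *If $L$ is a compact symmetric convex set with smooth boundary and $\gamma(L)=b>0$, then*
$$\sigma(\partial L)^2\ge2(1-b)J(b)^2.$$

**Proof of Lemma A1.** Let $\delta(x)=\operatorname{dist}(x,L)$ and $\theta(t)=\Phi^{-1}(\gamma(\delta\le t))$ for $t\ge0$. By (F2), $\theta$ is concave. It increases strictly from $g=\Phi^{-1}(b)$ to infinity, and its right derivative at zero is $\kappa=\sigma(\partial L)/J(b)$.

Put $h=\theta^{-1}$ on $[g,\infty)$ and $h=0$ elsewhere. Then $h$ is convex, $h'\ge1/\kappa$ almost everywhere on $(g,\infty)$, and $h(G)$ has the law of $\delta$ under $\gamma$. By the Cauchy–Schwarz inequality and Gaussian integration by parts,
$$(\operatorname{Var}_\gamma\delta)^{1/2}\ge\mathbb E[Gh(G)]=\mathbb Eh'(G)\ge(1-b)/\kappa.$$
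On the other hand, $\delta$ is even, 1-Lipschitz, and zero on $L$. By (F3), $\operatorname{Var}_\gamma\delta\le(1-b)/2$. Hence $\kappa^2\ge2(1-b)$. □

**Lemma A2.** *Let $f$ be even and log-concave, with $0\le f\le1$ and $\int f\,d\gamma\le a<1$. If $0<\gamma(E)=b\le\beta<1$, $T>0$ and $s=e^{-2(1-\beta)T}$, then*
$$\int_EP_Tf\,d\gamma\le a\,\Gamma_s(a,b)/\Gamma_s(a,\beta).$$

**Proof of Lemma A2.** By truncation to centred balls and monotone convergence, we may assume that $f$ has compact support. For $t>0$, the function $u_t=P_tf$ is then positive, analytic, even and log-concave, and it tends to zero at infinity. Its critical points are its maxima, and these form a null set. So every $y\in(0,u_t(0))$ is a regular value, and $\{u_t\ge y\}$ satisfies the assumptions of Lemma A1.

On this range of $(t,y)$, the function $V(t,y)=\int(u_t-y)_+d\gamma$ is smooth. The divergence theorem and the coarea formula give
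$$V_t=-\int_{u_t=y}|\nabla u_t|\,d\sigma,\qquad V_y=-\gamma(u_t>y),\qquad V_{yy}=\int_{u_t=y}\frac{d\sigma}{|\nabla u_t|}.$$
By the Cauchy–Schwarz inequality, $-V_tV_{yy}\ge\sigma(u_t=y)^2$.

Now let $b$ vary, and define
$$U(t,b)=\sup_{\gamma(E)=b}\int_Eu_t\,d\gamma.$$
This function is continuous on $[0,T]\times[0,1]$, and $U\le\min(a,b)$. For $t>0$ and $0<b<1$, it equals $V(t,y)+yb$, where $y$ solves $\gamma(u_t>y)=b$. It is therefore smooth there, with $U_t=V_t$ and $U_{bb}=-1/V_{yy}<0$. Lemma A1 gives
$$U_t\le2(1-\beta)J(b)^2\,U_{bb}\qquad(t>0,\ 0<b\le\beta).\tag{A1}$$

Direct differentiation shows that $J(b)^2\partial_b^2\Gamma_s(a,b)=-s\,\partial_s\Gamma_s(a,b)$. Put $s(t)=e^{-2(1-\beta)t}$ and
$$\overline U(t,b)=a\,\Gamma_{s(t)}(a,b)/\Gamma_{s(T)}(a,\beta).$$
Then $\overline U$ satisfies (A1) with equality. We compare the two functions on three sides of $[0,T]\times[0,\beta]$.

- At $b=0$, both vanish.
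- At $t=0$, we have $\overline U\ge\Gamma_1(a,b)=\min(a,b)\ge U$.
- At $b=\beta$, we have $\overline U\ge a\ge U$, because $\Gamma_s$ increases with $s$.

Suppose that $U-\overline U-\varepsilon t$ has a positive maximum for some $\varepsilon>0$. It is attained at a point with $t>0$ and $0<b<\beta$. There, $(U-\overline U)_t\ge\varepsilon$ and $(U-\overline U)_{bb}\le0$, which contradicts (A1). Hence $U\le\overline U$. □

**Proof of Theorem 2.** To obtain (b) from (a), take $f_i=e^{-\varepsilon q_i}$ and expand the logarithm of both sides to order $\varepsilon^2$. Since (4) contains (a), it remains to check the stated exponents and to deduce (4) from (b).

Write $X_i=\Pi_iZ$, where $Z$ is a standard Gaussian vector and $\Pi_i\Pi_i^\top=I$. Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. For $q_i(x)=x^\top M_ix$ with $M_i$ symmetric,
$$\operatorname{Cov}\big(q_i(X_i),q_j(X_j)\big)=2\operatorname{tr}\big(M_i\Pi_i\Pi_j^\top M_j\Pi_j\Pi_i^\top\big)\le\rho_{ij}^2\big(\|M_i\|_2^2+\|M_j\|_2^2\big).$$
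Since $\operatorname{Var}q_i(X_i)=2\|M_i\|_2^2$, summation proves (b) for $p_i=\sum_j\rho_{ij}^2$.

In general, (b) says that $\|\sum\Pi_i^\top M_i\Pi_i\|_2^2\le\sum p_i\|M_i\|_2^2$ for all $M_i\succeq0$. Given $M\succeq0$, take $M_i=\Pi_iM\Pi_i^\top/p_i$ and put $S=\sum p_i\|M_i\|_2^2$. Then $S=\operatorname{tr}(M\sum\Pi_i^\top M_i\Pi_i)\le\|M\|_2\sqrt S$. Thus
$$\sum_ip_i^{-1}\|\Pi_iM\Pi_i^\top\|_2^2\le\|M\|_2^2\qquad(M\succeq0).\tag{A2}$$

We may assume that each $\ln f_i$ has a Lipschitz gradient. Indeed, the Moreau regularizations $\sup_yf_i(y)e^{-|x-y|^2/(2\varepsilon)}$ are log-concave, have this property, and decrease to $f_i$. Both sides of (4) then converge by dominated convergence.

Let $\mu\propto\prod_i(f_i\circ\Pi_i)\,\gamma$, with mean $m$ and images $\mu_i$ under $\Pi_i$. Let $\nu_i\propto f_i^{p_i}\gamma$. By (F1), the log-Laplace transform of $\nu_i$ has Hessian $\preceq I$, so at $\xi$ it is at most $\xi\cdot b_i+|\xi|^2/2$. The variational formula for entropy gives
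$$D(\mu_i|\nu_i)\ge\tfrac12|\Pi_im-b_i|^2.$$
Put $\overline D=D(\mu|\gamma)-|m|^2/2$ and $\overline D_i=D(\mu_i|\gamma)-|\Pi_im|^2/2$. These are the entropies of the recentred laws. We have
$$p_i\int\ln f_i\,d\mu_i-\ln\mathbb Ef_i(X_i)^{p_i}=D(\mu_i|\gamma)-D(\mu_i|\nu_i)\le\overline D_i+\Pi_im\cdot b_i-\tfrac12|b_i|^2.$$
Moreover, $\ln\mathbb E\prod f_i(X_i)=\sum\int\ln f_i\,d\mu_i-D(\mu|\gamma)$.

Let $w=\sum\Pi_i^\top b_i/p_i$. Lemma A3 below states that $\sum\overline D_i/p_i\le\overline D$. Hence
$$\ln\mathbb E\prod_if_i(X_i)-\sum_i\frac{\ln\mathbb Ef_i(X_i)^{p_i}}{p_i}\le m\cdot w-\frac{|m|^2}2-\sum_i\frac{|b_i|^2}{2p_i}\le\frac{|w|^2}2-\sum_i\frac{|b_i|^2}{2p_i}.$$
Expanding $|w|^2$ and using $p_i\ge1$ gives (4). □

**Lemma A3.** *Let $\mu\propto f\gamma$, where $\ln f$ is concave with a Lipschitz gradient. If (A2) holds, then $\sum_i\overline D_i/p_i\le\overline D$.*

**Proof of Lemma A3.** Use the process $Z_t$ of (F4), and put $v_t=v(t,Z_t)$ and $H_t=\nabla v(t,Z_t)$. For $t<1$, differentiation of the Gaussian kernel shows that
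$$\Sigma_t:=I+(1-t)H_t$$
is $(1-t)^{-1}$ times the covariance of the law proportional to $f\cdot\mathcal N(Z_t,(1-t)I)$. By (F1), $0\prec\Sigma_t\preceq I$, so $H_t\preceq0$.

Also $H_t\succeq-CI$, where $C$ is the Lipschitz constant of $\nabla\ln f$. Indeed, $x\mapsto f(x+y)e^{C|x|^2/2}$ is log-convex for every $y$, and averages of log-convex functions are log-convex.

Itô's formula gives $dv_t=H_t\,dW_t$, and $v_0=m$. By (F4) and Fubini's theorem,
$$\overline D=\frac12\int_0^1(1-t)\,\mathbb E\|H_t\|_2^2\,dt,\qquad Z_1-m=\int_0^1\Sigma_t\,dW_t.\tag{A3}$$

Fix $i$ and set $\Lambda_t=(\Pi_i\Sigma_t^2\Pi_i^\top)^{1/2}$. By Lévy's theorem, $d\widetilde W_t=\Lambda_t^{-1}\Pi_i\Sigma_t\,dW_t$ defines a Brownian motion. Since $\Pi_i^\top\Pi_i\preceq I$ and $\Sigma_t\preceq I$,
$$(\Pi_i\Sigma_t\Pi_i^\top)^2\preceq\Lambda_t^2\preceq I.$$
The square root is operator monotone, so
$$0\preceq I-\Lambda_t\preceq-(1-t)\,\Pi_iH_t\Pi_i^\top.\tag{A4}$$

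Let $u_t=\int_0^t(1-s)^{-1}(\Lambda_s-I)\,d\widetilde W_s$. The integrand is bounded by (A4), and
$$\widetilde W_1+\int_0^1u_t\,dt=\int_0^1\Lambda_t\,d\widetilde W_t=\Pi_i(Z_1-m).$$
The Hilbert–Schmidt norm is monotone on positive semidefinite matrices. Therefore (F4) and (A4) give
$$\overline D_i\le\frac12\int_0^1\frac{\mathbb E\|I-\Lambda_t\|_2^2}{1-t}\,dt\le\frac12\int_0^1(1-t)\,\mathbb E\|\Pi_iH_t\Pi_i^\top\|_2^2\,dt.$$
Divide by $p_i$, sum over $i$, and apply (A2) to $-H_t$. The result follows from (A3). □

**Proof of Corollary 1.** By separability and the Hahn–Banach theorem, $\mathbb B(0,r)=\bigcap_l\{|\ell_l|\le r\}$ for a sequence of continuous linear forms. It suffices to treat finite intersections and pass to the decreasing limit.

Choose an orthonormal basis of the span of the finitely many variables $\ell_l(A)$. It gives standard vectors $X_{\mathbf i}$ with correlations at most $\rho_{\mathbf{ij}}$. By (H2), a form that vanishes almost surely on $A$ also vanishes at $z$. The events thus become $\{X_{\mathbf i}\in\zeta+K\}$, with $K$ symmetric and convex and $|\zeta|\le|z|_H$.

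The mean of $\gamma$ conditioned on $\zeta+K$ is $b(\zeta)=-\nabla_\zeta\ln\gamma(\zeta+K)$. Its Jacobian is $I$ minus the conditional covariance, so it lies between $0$ and $I$ by (F1). Since $b(0)=0$, we get $|b(\zeta)|\le|z|_H$.

The upper bounds now follow from (4), applied to indicators, and from Theorem 1. The lower bound follows by iterating Royen's inequality $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ for symmetric convex sets [9]. □

**Proof of Theorem 3.** Fix an integer $k\ge2$. Put
$$\varepsilon=\frac{\eta}{2Nk},\qquad L=\ln(1/\phi),\qquad \delta=\sup_{|\mathbf i-\mathbf j|>\phi^{-\varepsilon}}\rho_{\mathbf{ij}}^2.$$
By (H3), $\delta L\to0$. Call two sites *close* if their distance is at most $\phi^{-\varepsilon}$.

(i) Take $k=2$. By (6), a close pair has joint probability at most $C\phi^{1+\eta}$. Any other pair has joint probability at most $\phi^2\exp(2\delta L+\sqrt\delta\,|z|_H^2)$. Hence
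$$\frac{\mathbb ES_n^2}{(n\phi)^2}\le\frac{1+C\phi^{\eta-\varepsilon N}}{n\phi}+\exp\big(2\delta L+\sqrt\delta\,|z|_H^2\big)\to1.$$
Since $\mathbb ES_n=n\phi$, the claim follows.

(ii) It suffices to show that the $k$th factorial moment tends to $\lambda^k$ for every $k$. This moment is the sum of the joint probabilities over ordered $k$-tuples of distinct sites. By (5), its lower limit is at least $\lambda^k$. Tuples with no close pair contribute at most $(n\phi)^ke^{k^2\delta L}$, which tends to $\lambda^k$.

Split any other tuple into the connected components of the closeness relation. There are at most $C_kn^m\phi^{-\varepsilon Nk}$ tuples with $m<k$ components. Keep two sites from one component and one site from each other component. For these $m+1$ sites,
$$n_{\rm eff}\ge\frac{m-1}{1+k\delta}+\frac2{1+\rho^2+k\delta}\ge m+\eta-k^2\delta.$$
By (5), such tuples contribute at most $C_k(n\phi)^m\phi^{\eta/2}e^{k^2\delta L}$, which tends to zero. □

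**Proof of Proposition 1.** Let $X^{(k)}$, $k\ge1$, be independent fields. Each $X^{(k)}$ has $m_k$ independent coordinates, and each coordinate is a standard Gaussian field with correlation $R$. Put
$$A_{\mathbf i}=\big(4^{-k}X^{(k)}_{\mathbf i}/\sqrt{m_k}\big)_{k\ge1}.$$
This field takes values in the $c_0$-sum of the Euclidean spaces $\mathbb R^{m_k}$, which embeds isometrically in $C[0,1]$. Its correlations are $|R(\mathbf i-\mathbf j)|$.

We choose $t_k>0$ and then $m_k$ inductively, with $m_k$ so large that
$$r_k:=4^{-k}\big(1-t_k\sqrt{2/m_k}\big)^{1/2}\ge4^{-k}/2.$$
Block $k$ has norm at most $r_k$ exactly when $(|X_{\mathbf i}^{(k)}|^2-m_k)/\sqrt{2m_k}\le-t_k$. As $m_k\to\infty$, these variables converge to a standard Gaussian field $(G_{\mathbf i})$ with correlation $R^2$.

At two fixed sites, all other blocks have norm at most $4^{-k}/2$ with probability at least some $c_k\in(0,1)$ that does not depend on $t_k,m_k,m_{k+1},\dots$. Indeed, the earlier blocks do so with positive probability. By Markov's inequality, the later blocks fail with probability at most $8\sum_{l\ge1}16^{-l}<1$.

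(i) Choose $t_k$ so that $a_k=\Phi(-t_k)\le(c_k/e)^k$. Then choose $m_k$ so that the one-site and two-site probabilities for block $k$ are within a factor two of $a_k$ and $\Gamma_{R(\mathbf j)^2}(a_k,a_k)$. The other blocks change the logarithms by $o(\ln(1/a_k))$. The claim follows because $\ln\Gamma_s(a,a)/\ln a\to2/(1+s)$.

(ii) For a cube of $n$ sites, let $s$ be the smaller of $1/2$ and the least value of $R(\mathbf i-\mathbf j)^2$ in the cube. Then $s\ln n\to\infty$. By Slepian's inequality [28], lowering all correlations to $s$ can only increase $\mathbb P(\min G_{\mathbf i}\le-t)$.

Write the equicorrelated field as $\sqrt s\,G+\sqrt{1-s}\,G'_{\mathbf i}$, and separate the event $\{G\le-t\sqrt s/8\}$. For $t>0$, this gives
$$\mathbb P(\min G_{\mathbf i}\le-t)\le\Phi(-t\sqrt s/8)+n\,\Phi\Big(-\frac{t(1-s/8)}{\sqrt{1-s}}\Big)\le\Phi(-t\sqrt s/8)+n\,\Phi(-t)\,e^{-st^2/4}.$$
Here we used $(1-s/8)^2/(1-s)\ge1+s/2$ and the fact that $\Phi(-x)e^{x^2/2}$ decreases.

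Define $t$ by $n\Phi(-t)=k/c_k$. For fixed $k$, we have $t^2\sim2\ln n$, so the bound tends to zero. Choose $n=n_k$ and $t=t_k$ to make it smaller than $1/k$. For $m_k$ large enough, the ball contains a curve from the cube with probability at most $2/k$, whereas $n_k\phi(0,r_k)\ge k/2$. □

**Proof of Corollary 2.** Put $\delta_n=r^\alpha+(n\phi(z,r))^{-1/2}$ and $e=e(z)$. By (H5) and Theorem 3, with probability tending to one,
$$\sum w_{\mathbf i}^2\le C/S_n\le2C/(n\phi(z,r)).$$
Condition on the curves and apply Chebyshev's inequality and (H4). For any deterministic sequence $t_n\to e$, the weighted means of $B$, $(B-t_n)_+$ and $\mathbb 1_{B>t_n}$ differ from their conditional means at $z$ by $O_{\mathbb P}(\delta_n)$.

The empirical expectile equation has slope at most $-\min(\tau,1-\tau)$, and its value at $e$ is $O_{\mathbb P}(\delta_n)$. Hence $\widehat e-e=O_{\mathbb P}(\delta_n)$.

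The function $t\mapsto\sum w_{\mathbf i}(B_{\mathbf i}-t)_+$ is 1-Lipschitz. Its value at $\widehat e$ is therefore $\mathbb E[(B-e)_+\mid A=z]+O_{\mathbb P}(\delta_n)$.

On the event $\{|\widehat e-e|\le M\delta_n\}$, the denominator of (1) lies between its values at the thresholds $e\pm M\delta_n$. By (H4), it equals $\mathbb P(B>e\mid A=z)+O_{\mathbb P}(\delta_n)$, and this probability is positive. The result follows from
$$\widehat{REA}_\tau(z)=\widehat e+\frac{\sum w_{\mathbf i}(B_{\mathbf i}-\widehat e)_+}{\sum w_{\mathbf i}\mathbb 1_{B_{\mathbf i}>\widehat e}}.\qquad\square$$
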